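# MEMORY REQUIREMENTS FOR NONPARAMETRIC SEQUENTIAL ESTIMATION OF ZEROS AND EXTREMA OF REGRESSION FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $m$ be the regression curve of a bounded response on a design variable in $[0,1]$ whose unknown density is bounded above and away from zero. Put $\nu=0$ for a zero and $\nu=1$ for an extremum. Suppose that $m$ has Hölder smoothness $\beta\ge\nu+1$, and that $m^{(\nu)}$ has an interior zero and a slope bounded above and away from zero. We ask how much memory a recursive procedure needs to enclose that point in a uniformly valid confidence interval of half-width $d$, with a sample size of optimal order. The updating rule may depend on time in any way.

If the digits taken from the current observation are counted together with the old content of the memory, then
$$\Big(\frac{\beta+1}{\beta-\nu}+o(1)\Big)\log_2(1/d)$$
bits are necessary and sufficient. If only the memory kept between observations is counted, the coefficient can drop by at most $1/(2\beta+1)$. In both cases it exceeds one, which is the coefficient for a normal mean.

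*AMS Subject classifications:* Primary: 62L20. Secondary: 62G05, 62L12.

*Keywords and Phrases:* Passive stochastic approximation, finite memory, fixed width confidence intervals, lower bounds.

## 1. Introduction

Let $(X_t,Y_t)$, $t\ge1$, be independent copies of a pair $(X,Y)$, arriving one at a time, and let $m(x)=E(Y|X=x)$. The statistician cannot choose the $X_t$. For this situation Härdle and Nixdorf (1986) proposed the kernel recursion

$$Z_{n+1}=Z_n-a_nh_n^{-1}K((Z_n-X_n)/h_n)Y_n \tag{1}$$

for a zero of $m$. They gave a similar recursion for an extremum, and stopping rules that yield intervals of prescribed half-width $d$. Their argument for (1), as against estimating the whole curve, is that only one number has to be stored.

We ask how many digits that number must have. Stating the answer takes about $\log_2(1/d)$ bits. We show that a memory of this length is incompatible with the optimal sample size, whatever recursion is used.

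The reason can be described in terms of the bandwidth. Let $\nu=0$ for a zero and $\nu=1$ for an extremum, let $\beta$ be the smoothness of $m$, and put

$$h=d^{1/(\beta-\nu)},\qquad \varepsilon=h^\beta,\qquad n(d)=h^{-(2\beta+1)},\qquad \kappa=\frac{\beta+1}{\beta-\nu}. \tag{2}$$

The optimal sample size has order $n(d)$. The last digit of the answer depends on a change of size $\varepsilon$ in $m$, confined to one of about $1/h$ windows. A natural procedure remembers the window and runs a counter with about $1/\varepsilon$ positions, which makes $1/(h\varepsilon)=d^{-\kappa}$ configurations. For the lower bound we must show that different windows cannot share their counters. For the upper bound we must find all the other digits of the answer without paying for them separately.

Optimal rates for passive stochastic approximation are due to Tsybakov (1990) and Nazin, Polyak and Tsybakov (1992). Akhavan, Gogolashvili and Tsybakov (2024) treated the minimum under an unknown design density. These papers do not limit the number of stored digits. Such limits were studied by Hellman and Cover (1970) and Leighton and Rivest (1986) for rules that do not depend on time; see the survey of Berg, Ordentlich and Shayevitz (2023). Their bounds do not apply to rules like (1), and Cover (1969) showed how powerful time dependence can be.

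Two lines of work on time dependent rules are closest to ours.

Braverman, Garg and Woodruff (2020) and Braverman, Garg and Zamir (2021) proved memory bounds for detecting the bias of a coin. The latter paper found that, with $n$ tosses, a polynomial number of states becomes necessary below the bias $n^{-1/3}$. The cube root in our inequality (5) expresses the same phenomenon, and like them we use a potential argument. A reduction to one coin, however, cannot give more than the order $1/\varepsilon$. For a zero this is only the number of possible answers.

Wu, Wang and Deng (2026) showed that a scalar normal mean can be estimated at the optimal rate with a number of states proportional to the number of possible answers. Our results show that this fails for zeros and extrema. Our construction borrows their idea of using modular counters and finding the least significant digits first.

Section 2 states the results and proves the main lower bound. Section 3 works out some special cases. The remaining proofs are in Section 4.

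## 2. Results

Fix $\nu\in\{0,1\}$, $\beta\ge\nu+1$ and $0<\alpha<1/2$. Let $\ell$ be the largest integer strictly below $\beta$. The observations satisfy

(A1) $|Y|\le1$, and $X$ has a density $f_X$ on $[0,1]$ with $1/2\le f_X\le2$.

The smoothness condition is

(A2) $|m^{(\ell)}(x)-m^{(\ell)}(x')|\le|x-x'|^{\beta-\ell}$ for all $x,x'\in[0,1]$.

The parameter $\Theta\in[1/4,3/4]$ is the zero of $m^{(\nu)}$. For $\nu=1$ it is the location of a minimum; a maximum is handled by changing the sign of $Y$. It is identified by

(A3.1) all difference quotients of $m^{(\nu)}$ lie in $[1/4,1]$.

In Theorem 4 we use a weaker condition, which asks for a slope only near $\Theta$:

(A3.2) $\operatorname{sign}(x-\Theta)\,m^{(\nu)}(x)\ge\frac14\min(|x-\Theta|,d)$ for all $x$.

A *procedure* has a memory $M_t$ with finitely many values, and $M_0$ is fixed. It draws $M_t$ from a distribution that may depend on $(t,M_{t-1},X_t,Y_t)$ in any measurable way. The decision to stop at time $t$ is a function of $(t,M_t)$, and so is the reported value $Z$. The stopping time is $N(d)$. The procedure is *valid* under a set of assumptions if
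$$P(N(d)<\infty,\ |Z-\Theta|\le d)\ge1-\alpha$$
for every distribution that satisfies them. The time index and the computation within one update are free.

We use two measures of size:

* $S$ is the largest number, over $t$, of possible values of $M_t$.
* $W$ is the largest number, over $t$, of possible values of the pair $(M_{t-1},M_t)$.

Thus $S\le W\le S^2$, and $\log_2S$ bits are carried from one observation to the next. To interpret $W$, think of a device that extracts some digits from the observation, writes them next to its old content, and then computes its new content from both. Such a device needs $\log_2W$ bits. If each content has a bounded number of successors, $S$ and $W$ have the same order.

The letters $c,C$ denote positive constants. They depend only on $\alpha,\beta$ and, where it occurs, $A$. All statements are for sufficiently small $d$.

**Theorem 1.** *Let a procedure be valid under (A1), (A2), (A3.1), and suppose that $EN(d)\le\bar n$ for all these distributions, where $\bar n\ge1$. Then*
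$$\bar n\ge c\,n(d)\qquad\text{and}\qquad \bar n\,W\ge c\,n(d)\,d^{-\kappa}.$$

The first inequality is the familiar bound on the sample size; the second is the new one. We give the proof here, because its ingredients are used again for Theorems 3 and 4.

*An inequality for Markov chains.* Consider a chain on finitely many nodes arranged in layers. It starts at a fixed node and advances one layer per step until it reaches a terminal node. Its transition probabilities $w(a,b)>0$ are differentiable in a parameter $v$, and a dot denotes the derivative. Let $F$ be an event determined by the terminal node. Let $p(a)$ be the probability of visiting $a$, and $u(a)$ the probability of $F$ when starting from $a$. For an edge $(a,b)$ write
$$p=p(a),\qquad w=w(a,b),\qquad \rho=\dot w/w,\qquad \delta=u(b)-u(a).$$
Differentiate the sum over paths and use $\sum_b\dot w(a,b)=0$. This gives

$$\frac{d}{dv}P(F)=\sum pw\rho\delta, \tag{3}$$

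where the sum runs over all edges. We claim that

$$\sum pw\delta^2\le1,\qquad \sum p^2w|\delta|\le1. \tag{4}$$

The values of $u$ along the chain form a martingale $U_k$ in $[0,1]$, which we freeze at termination. The first sum is the variance of its final value.

For the second sum, run an independent copy of the chain, with martingale $U_k'$. Then $|U_k-U_k'|$ is a submartingale in $[0,1]$. Both copies visit a nonterminal node $a$ with probability $p(a)^2$. When they do, the conditional mean of the next increment of this submartingale is
$$E|\delta-\delta'|\ge E|\delta|=\sum_bw(a,b)|\delta(a,b)|,$$
because $\delta'$ is independent of $\delta$ and has mean zero. All other conditional increments have nonnegative mean. This proves (4).

Now $(pw|\rho\delta|)^3=(pw\delta^2)(p^2w|\delta|)(w|\rho|^3)$. By the inequalities of Schwarz and Hölder, every set $\mathcal D$ of edges therefore satisfies

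$$\sum_{\mathcal D}pw|\rho\delta|\le\min\Big\{\Big(\sum_{\mathcal D}pw\rho^2\Big)^{1/2},\ \Big(\sum_{\mathcal D}w|\rho|^3\Big)^{1/3}\Big\}. \tag{5}$$

The last expression does not contain the visiting probabilities. This will allow us to add the bounds for different regression curves.

*A family of curves.* Let $\varphi$ be infinitely differentiable and supported in $[-1,1]$, with $|\varphi|\le1$ and $\varphi^{(\nu)}=1$ on $[-1/4,1/4]$. Let $B\ge8$ and $0<b_0\le1/8$ be constants, and let $16d\le H\le1/2$. Choose as many points $t_1,\dots,t_J$ as possible, $2Bh$ apart, with $|t_j-\frac12|\le b_0H^{\beta-\nu}$. Put
$$I_j=(t_j-Bh,t_j+Bh),\qquad \varphi_j(x)=\varphi\Big(\frac{x-t_j}{Bh}\Big),\qquad m_0(x)=\frac{(x-\frac12)^{\nu+1}}{2(\nu+1)!}.$$
For $|v|\le B^\nu\varepsilon$ define

$$m_{j,v}(x)=m_0(x)-\tfrac12(t_j-\tfrac12)H^\nu\varphi\Big(\frac{x-\frac12}{H}\Big)+v\varphi_j(x). \tag{6}$$

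The function $m_0^{(\nu)}$ has slope $1/2$. The other two terms change this slope, and the Hölder constant in (A2), by at most $C(b_0+1/B)$. Fix $b_0$ small and $B$ large. Then (A2) and (A3.1) hold, and $|m_{j,v}|\le1/2$. For $|x-t_j|\le2d$ we have $m_{j,v}^{(\nu)}(x)=(x-t_j)/2+v(Bh)^{-\nu}$. Hence

$$\Theta=t_j-2v(Bh)^{-\nu}, \tag{7}$$

which ranges over $[t_j-2d,t_j+2d]$.

Let $P_0$ be the law under which $X$ is uniform and $Y$ is an independent fair sign. Give the observations the density $1+y\,m_{j,v}(x)$ with respect to $P_0$. Then (A1) holds and the regression curve is $m_{j,v}$. The score for $v$ is $y\varphi_j(x)/(1+y\,m_{j,v}(x))$. It is bounded by 2 and vanishes outside $I_j$.

Take an integer $n$ with $4\bar n/(1-2\alpha)\le n\le C\bar n$, and let $F_j=\{N(d)\le n,\ Z>t_j\}$. If $\Theta=t_j-2d$, then $P(F_j)\le\alpha$. If $\Theta=t_j+2d$, Markov's inequality gives $P(F_j)\ge1-\alpha-(1-2\alpha)/4$. By the mean value theorem there is a value $v=v_j$ at which

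$$\Big|\frac d{dv}P(F_j)\Big|\ge c/\varepsilon. \tag{8}$$

*Summing over the windows.* Take $H=1/2$, so that $J\ge c/h$. Use the chain $(t,M_t)$, stopped at $\min(N(d),n)$. It has at most $nW$ edges.

The ratio $\rho$ is the conditional mean of the score given the transition. So $\sum_bw\rho^2\le8Bh$ at each node. By (3), (5) and (8) we get $c/\varepsilon\le(8Bhn)^{1/2}$, which is the first assertion.

For an edge $e$, let $r(e)$ be its transition probability under $P_0$. Edges with $r(e)=0$ are never used and are discarded. Let $r_j(e)$ be the probability under $P_0$ of making this transition with $X_t\in I_j$. Under $m_{j,v_j}$ we have $w\ge r(e)/2$ and $|\dot w|\le r_j(e)$. Therefore (3), (5) and (8) give
$$c\,\varepsilon^{-3}\le\sum_e\frac{r_j(e)^3}{r(e)^2},\qquad j=1,\dots,J.$$
The windows are disjoint, so $\sum_jr_j(e)\le r(e)$. Consequently
$$\sum_j\frac{r_j(e)^3}{r(e)^2}\le\max_jr_j(e)\le2Bh.$$
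Summing over $j$ yields $cJ\varepsilon^{-3}\le2Bh\,nW$. Thus $nW\ge c\,h^{-3\beta-2}=c\,n(d)d^{-\kappa}$. □

At the optimal sample size the exponent $\kappa$ is attained.

**Theorem 2.** *There is a constant $A_0$ with the following property. For every $\tau>0$ and all sufficiently small $d$, some procedure valid under (A1), (A2), (A3.1) has*
$$N(d)\le A_0n(d)\qquad\text{and}\qquad W\le d^{-\kappa-\tau}.$$
*If $\beta=\nu+1$, one can achieve $W\le Cd^{-\kappa}$.*

Fix $A\ge A_0$, and let $W^*(d)$ be the least $W$ among valid procedures with $EN(d)\le An(d)$ throughout the class. Theorems 1 and 2 give
$$\log_2W^*(d)=(\kappa+o(1))\log_2\frac1d=\Big(\frac{\beta+1}{2\beta+1}+o(1)\Big)\log_2n(d).$$
In terms of the sample size, zeros and extrema have the same requirement.

**Remark 1.** The lower bound uses a known uniform design and binary responses. The procedure of Theorem 2 needs no knowledge or smoothness of $f_X$ beyond (A1). It also does without the auxiliary design sample that Härdle and Nixdorf use for the extremum.

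Leaving the current observation out of the count can save only a limited amount.

**Theorem 3.** *Let a procedure be valid under (A1), (A2), (A3.1), with $EN(d)\le An(d)$ for all these distributions. Then*
$$S\ge\frac{c\,d^{-\kappa+1/(2\beta+1)}}{\log(1/d)}.$$

For a Lipschitz function $m^{(\nu)}$ under the weaker condition (A3.2), the saving is at most logarithmic.

**Theorem 4.** *Let $\beta=\nu+1$, so that $\kappa=\nu+2$. Let a procedure be valid under (A1), (A2), (A3.2), with $EN(d)\le An(d)$ for all these distributions. Then*
$$S\ge c\,d^{-\kappa}/\log(1/d).$$
*Some procedure valid under these assumptions has $N(d)\le Cn(d)$ and $S\le W\le Cd^{-\kappa}$.*

**Remark 2.** We have not determined the exact exponent of $S$ under (A3.1). It lies between $\kappa-1/(2\beta+1)$ and $\kappa$. Nor do we claim that Theorem 1 is sharp when $\bar n$ is much larger than $n(d)$.

## 3. Examples and an Application

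Table 1 lists the exponents of $1/d$ for the orders of smoothness that occur in Härdle and Nixdorf (1986). They impose smoothness on $mf_X$ and $m'f_X^2$, which for a uniform design amounts to smoothness of $m$. The column $1/\varepsilon$ shows the most that a test in a single window could yield as a lower bound.

**Table 1.** Exponents of $1/d$ under (A1), (A2), (A3.1).

| parameter | $\beta$ | $n(d)$ | $1/\varepsilon$ | lower bound for $S$ | $W^*(d)$ |
|---|---|---|---|---|---|
| zero | 1 | 3 | 1 | 5/3 | 2 |
| zero | 2 | 5/2 | 1 | 13/10 | 3/2 |
| extremum | 2 | 5 | 2 | 14/5 | 3 |
| extremum | 3 | 7/2 | 3/2 | 13/7 | 2 |

Consider the second row. With $a_n=1/n$ and $h_n=n^{-1/5}$, the gain $a_n/h_n$ in (1) equals $d^2$ at time $n(d)$. A fixed point register that resolves such steps has $2\log_2(1/d)$ bits. By Theorem 2, asymptotically three quarters of this length suffice. By Theorem 1, no smaller fraction does when memory is measured by $W$.

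As an application, suppose that a recursion is run on a grid with mesh proportional to $d$, so that the stored number is no longer than the answer. Theorem 3 shows that no choice of gains, kernels, rounding and stopping rule makes it valid with a sample size of order $n(d)$.

If, in addition, each update has a bounded number of possible results, then $W\le C/d$. Theorem 1 then gives
$$\sup EN(d)\ge c\,d^{-(2\beta+2+\nu)/(\beta-\nu)}.$$
For the zero of a twice differentiable curve this is $d^{-3}$, in place of $d^{-5/2}$.

## 4. Proofs

We begin with Theorems 3 and 4. The observations are grouped into blocks in which each window is hit a bounded number of times on average. Starting from a given content, the memory can respond appreciably to only a few windows during one block. The maximal inequality behind this is of a kind familiar from estimation under communication constraints; see Shamir (2014) and Barnes, Han and Özgür (2020).

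**Lemma 1.** *There is an $\eta>0$, depending only on $\alpha,\beta,A$, with the following property. Consider curves $m_{j,v}=m_{j,0}+v\varphi_j$, where $1\le j\le J$ and $|v|\le B^\nu\varepsilon$. Suppose that the windows $I_j\subset[0,1]$ are disjoint, that $|m_{j,v}|\le1/2$, and that (7) holds. Suppose also that some function $m_*$ with $|m_*|\le1/2$ satisfies*

$$\sup|m_{j,v}-m_*|\le\eta,\qquad\int_0^1(m_{j,v}-m_*)^2\le\eta^2h\qquad\text{for all }j,v. \tag{9}$$

*If a procedure is valid and has $EN(d)\le An(d)$ under all the densities $1+y\,m_{j,v}(x)$, then $S\ge cJ/(\varepsilon\log(1/d))$.*

**Proof.** We may assume $A\ge1$. Put $T=\lceil1/h\rceil$ and take the horizon $n$ in (8) to be a multiple of $T$. There are $n/T\le C\varepsilon^{-2}$ blocks of length $T$.

We apply (3) and (5) to the chain observed at the ends of the blocks. A nonterminal node $a$ consists of a block and the content at its beginning. Its successor $b$ is either the content at the end of the block or, if the procedure stops, the time and content at stopping. So there are at most $CS\varepsilon^{-2}$ nonterminal nodes, each with at most $(T+1)S$ successors.

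Let $E_j$ and $E_*$ refer to one block of observations under $m_{j,v_j}$ and under $m_*$. Put
$$\sigma_j=\sum_{i=1}^T\frac{Y_i\varphi_j(X_i)}{1+Y_im_{j,v_j}(X_i)},\qquad \sigma_j^*=\sum_{i=1}^T\frac{Y_i\varphi_j(X_i)}{1+Y_im_*(X_i)}.$$
Both are bounded in absolute value by twice a binomial variable with mean $2BhT\le C$. Under $m_{j,v_j}$ we have $\rho(a,b)=E_j(\sigma_j\mid a,b)$. Hence

$$\sum_bw|\rho|^3\le E_j|\sigma_j|^3\le C\qquad\text{at every node }a. \tag{10}$$

Call $a$ *active for* $j$ if $\sum_bw|\rho|>\gamma$ under $m_{j,v_j}$, where $\gamma>0$ is a small constant.

*Each window has many active nodes.* At an inactive node, (10) and Schwarz' inequality give $\sum_bw\rho^2\le C\gamma^{1/2}$. The visiting probabilities in each layer sum to at most one. By the first bound in (5), the inactive nodes contribute at most $C\gamma^{1/4}/\varepsilon$ to (3). Fix $\gamma$ so small that this is less than half the right side of (8). The second bound in (5), together with (10), now shows that at least $c\varepsilon^{-3}$ nodes are active for $j$.

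*Each node is active for few windows.* Fix $a$. Let $\mathcal J$ be the set of $j$ for which $a$ is active, and let $R=|\mathcal J|$. Let $\zeta_j(b)$ be the sign of $\rho(a,b)$ under $m_{j,v_j}$. If $\mathbf b$ denotes the random successor of $a$, then $E_j[\sigma_j\zeta_j(\mathbf b)]>\gamma$ for $j\in\mathcal J$.

By (9), $E_j|\sigma_j-\sigma_j^*|\le C\eta$. For $\eta\le1$, the $\chi^2$-divergence of the block law under $m_{j,v_j}$ from that under $m_*$ is at most
$$(1+\tfrac43\eta^2h)^T-1\le C\eta^2.$$
Since $E_*(\sigma_j^*)^2\le C$, Schwarz' inequality gives
$$\big|E_j[\sigma_j\zeta_j(\mathbf b)]-E_*[\sigma_j^*\zeta_j(\mathbf b)]\big|\le C\eta.$$
Choose $\eta$ so that the right side is at most $\gamma/2$. With $G_b=\sum_{j\in\mathcal J}\zeta_j(b)\sigma_j^*$ we obtain
$$\gamma R/2\le E_*G_{\mathbf b}\le E_*\max_bG_b.$$

For fixed $b$, the variable $G_b$ is a sum of $T$ independent terms that are centered under $E_*$. Because the windows are disjoint, each term is bounded by 2 and has variance at most $8BhR$. Using $e^x\le1+x+x^2$ for $|x|\le1$, we get $E_*e^{sG_b}\le e^{Cs^2R}$ for $0<s\le1/2$. Therefore
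$$\gamma R/2\le s^{-1}\log((T+1)S)+CsR.$$
A small constant $s$ gives $R\le C\log((T+1)S)$.

Count the active pairs $(a,j)$ in both ways:
$$cJ\varepsilon^{-3}\le CS\varepsilon^{-2}\log((T+1)S).$$
If $S>J/\varepsilon$ there is nothing to prove. Otherwise the logarithm is at most $C\log(1/d)$, and the assertion follows. □

**Proof of Theorem 3.** Use the curves (6) with $m_*=m_0$ and $H=b_1h^{1/(2\beta+1)}$. They satisfy
$$\sup|m_{j,v}-m_0|\le C(H^\beta+h^\beta),\qquad \int(m_{j,v}-m_0)^2\le C(H^{2\beta+1}+h^{2\beta+1}).$$
So (9) holds if the constant $b_1$ is small. The number of windows is $J\ge cH^{\beta-\nu}/h\ge c\,d^{1/(2\beta+1)}/h$. Apply Lemma 1. □

The upper bounds start with a simple search.

**Lemma 2.** *Let $0<r<1/4$ and $0<\gamma<1$. Assume (A1), and (A3.2) with $r$ in place of $d$. There is a procedure with $W\le C_\gamma r^{-\nu-2}$ that uses a fixed number, at most $C_\gamma r^{-2\nu-3}$, of observations. It ends with a point $z\in[1/4,3/4]$ that has at most $C/r$ possible values and satisfies $P(|z-\Theta|>r)\le\gamma$.*

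**Proof.** Put $r_k=\frac14(7/8)^k$, and let $K$ be the first index with $r_K\le r$. Start at $z=1/2$. Stage $k<K$ is meant to turn $|z-\Theta|\le r_k$ into $|z-\Theta|\le r_{k+1}$. It generates independent, identically distributed signs as follows.

* For $\nu=0$, wait until $|X_t-z|\le r_k/4$, and draw a sign with mean $Y_t$.
* For $\nu=1$, draw and store a fair sign $\omega$. Wait until $\omega(X_t-z)\in[r_k/8,r_k/4]$, and draw a sign with mean $\omega Y_t$.

One sign takes at most $16/r_k$ observations on average. If $z-\Theta\ge r_k/2$, then $m^{(\nu)}\ge r/16$ on $[z-r_k/4,z+r_k/4]$. The signs then have mean at least $\mu_k=r\,r_k^\nu/128$. If $z-\Theta\le-r_k/2$, their mean is at most $-\mu_k$.

Add the signs until the sum reaches $\pm L_k$, where
$$L_k=\lceil\mu_k^{-1}\log(2^{K-k+1}/\gamma)\rceil.$$
By the gambler's ruin formulas, this takes at most $L_k^2$ signs on average, whatever their mean. If $|z-\Theta|\ge r_k/2$, the wrong barrier is reached with probability at most $e^{-2\mu_kL_k}\le\gamma2^{k-K-1}$.

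Move $z$ by $r_k/4$ against the sign of the sum. Unless such an error has occurred, the new point is within $3r_k/4$ of $\Theta$. Project it onto $[1/4,3/4]$. Then round it to a grid in that interval which contains the endpoints and has mesh between $r_k/8$ and $r_k/4$. The result is within $r_{k+1}$ of $\Theta$. The error probabilities add up to at most $\gamma/2$.

The number of contents is at most $C\sum_kL_k/r_k\le C_\gamma r^{-\nu-2}$, and each has a bounded number of successors. The mean duration is at most $16\sum_kL_k^2/r_k\le C_\gamma r^{-2\nu-3}$. End the procedure at $2/\gamma$ times this bound, rounded up. It idles if it has finished earlier, and it puts $z=1/2$ if it has not finished. The last event has probability at most $\gamma/2$. □

**Proof of Theorem 4.** Here $h=d$. Lemma 2 with $r=d$ and $\gamma=\alpha$ gives the procedure.

For the lower bound take $J\ge c/h$ points $t_j\in[1/3,2/3]$, spaced $2Bh$ apart. Define $m_{j,0}$ by $m_{j,0}(t_j)=0$ and
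$$m_{j,0}^{(\nu)}(x)=\tfrac12\max\{-Bh,\min(x-t_j,Bh)\}.$$
Put $m_{j,v}=m_{j,0}+v\varphi_j$. As before, $m_{j,v}^{(\nu)}$ has slope in $[1/4,1]$ on $I_j$ and vanishes at the point (7). It equals $-Bh/2$ to the left of $I_j$ and $Bh/2$ to the right. Thus (A2) and (A3.2) hold. Since $|m_{j,v}|\le Ch$, condition (9) holds with $m_*=0$. Apply Lemma 1. □

**Proof of Theorem 2.** For $\beta=\nu+1$ use Lemma 2 with $r=d$ and $\gamma=\alpha$.

Now let $\beta>\nu+1$ and $0<\tau<\min(1,\beta-\nu-1)$. We construct a procedure with
$$N(d)\le Cn(d),\qquad P(|Z-\Theta|>Cd)\le\alpha,\qquad W\le d^{-\kappa-3\tau},$$
where $C$ does not depend on $\tau$. Replacing $d$ by $d/C$ and decreasing $\tau$ then gives the theorem.

By changing $h$ and $\varepsilon$ by bounded factors, we may assume that $1/(4h)$ is an integer and $1/\varepsilon$ is a power of two. Put $L=\log(1/h)$. We write $L^{O(1)}$ for a quantity bounded by a power of $L$, with an exponent that may depend on $\beta$ and $\tau$.

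First run Lemma 2 with $r=h/8$ and $\gamma=\alpha/4$. This takes $o(n(d))$ observations and has $W=o(d^{-\kappa})$. The resulting point $z$ has $O(1/h)$ values and is kept from now on. We condition on $z$ and assume $|z-\Theta|\le h/8$.

The plan is to express $\Theta$ as a polynomial in local moments. These moments have too many digits to be stored. We shall therefore measure a digit afresh each time it is needed.

*Step 1: a polynomial formula.* Put $U=(X-z)/h$. Let $v^*\in[-1,1]^{3\ell+2}$ be the vector with coordinates
$$\mu_i=\frac{E[U^i;\,|U|\le1]}{4h}\quad(0\le i\le2\ell),\qquad a_i=\frac{E[YU^i;\,|U|\le1]}{4h}\quad(0\le i\le\ell).$$
For any vector $v=(\mu,a)$ of this length, let $G(v)=(\mu_{i+j})_{0\le i,j\le\ell}$. With adj denoting the adjugate matrix, put
$$g_v(u)=h^{-\nu-1}\Big(\frac d{du}\Big)^\nu\sum_{i=0}^\ell\big(\operatorname{adj}G(v)\,a\big)_i\,u^i.$$
By (A1), $\Delta=\det G(v^*)$ lies between two positive constants.

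Let $\pi$ be the coefficient vector of the Taylor polynomial of degree $\ell$ of $u\mapsto m(z+hu)$ at 0. By (A2), this polynomial approximates the function and its first $\ell$ derivatives to within $O(\varepsilon)$ on $[-1,1]$. Hence $a=G(v^*)\pi+O(\varepsilon)$ at $v=v^*$. If $\|v-v^*\|_\infty\le s$ and $\varepsilon\le s\le1$, it follows that
$$\operatorname{adj}G(v)\,a=\Delta\pi+O(s).$$

Condition (A2) and $|m|\le1$ bound all derivatives of $m$ up to order $\ell$, and $\ell\ge\nu+1$. So $m^{(\nu+1)}$ varies by $O(h^\tau)$ on $[z-h,z+h]$. Put $u^*=(\Theta-z)/h$ and $\lambda^*=\Delta m^{(\nu+1)}(z)$. By (A3.1), $\lambda^*$ lies between two positive constants. We obtain

$$g_v(u^*)=O(sh^{-\nu-1}),\qquad \sup_{|u|\le1}|g_v'(u)-\lambda^*|=O(h^\tau+sh^{-\nu-1}). \tag{11}$$

Suppose that $s=O(h^{\nu+1+\tau})$ and $\lambda=\lambda^*+O(h^\tau)$. The map $u\mapsto u-g_v(u)/\lambda$ then has Lipschitz constant $O(h^\tau)$ on $[-1,1]$, and it moves $u^*$ by $O(sh^{-\nu-1})$. Since $|u^*|\le1/8$, it maps $[-1,1]$ into itself for small $h$.

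Iterate this map $\lceil\beta/\tau\rceil$ times from 0, and let $\Psi_\lambda(v)$ be $h$ times the result. Then $\Psi_\lambda$ is a polynomial in $v$. Its degree is bounded in terms of $\beta$ and $\tau$, and its coefficients are known once $\lambda$ is known. For small $h$,

$$|z+\Psi_\lambda(v)-\Theta|\le h(Ch^\tau)^{\lceil\beta/\tau\rceil}+Csh^{-\nu}\le C's\,h^{-\nu}. \tag{12}$$

The constant $C'$ does not depend on $\tau$.

*Step 2: digits on request.* Define $K$ by $2^K\varepsilon=4$. For $0\le k\le K$, the *digit of level $k$* of a number $y$ is $\lfloor y/(2^k\varepsilon)\rfloor\bmod2$.

To make repeated measurements of a digit agree, we use a random shift, a device known from Saks and Zhou (1999). Let $q$ be an odd integer of order $L^2$. Draw $\xi$ uniformly from $\{0,\dots,q-1\}$, store it, and put $\omega=2+4\xi/q$. Every coordinate $v_i^*+\omega$ lies in $[1,7]$. Since $q$ is odd, $(v_i^*+\omega)/(2^k\varepsilon)$ is uniformly distributed modulo 1 on $q$ equally spaced points. So with probability $1-O(L/q)=1-o(1)$,

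$$\operatorname{dist}(v_i^*+\omega,\ 2^k\varepsilon\mathbb Z)\ge2^k\varepsilon/q\qquad\text{for all }i\text{ and all }0\le k\le K. \tag{13}$$

Assume this from now on.

To measure a coordinate $v_i^*$, choose an integer $Q$ and take $Q/(4h)$ new observations. An observation with $|U|>1$ contributes 0. Any other observation contributes a random sign whose mean is the corresponding power of $U$, multiplied by $Y$ for the coordinates of $a$. The sum $\Sigma$ of the contributions satisfies
$$E(\Sigma/Q)=v_i^*,\qquad \operatorname{var}(\Sigma/Q)\le1/Q.$$

Let $\Lambda\ge16$ be a power of two. To *request* the digit of level $k$ of $v_i^*+\omega$, take $Q=\Lambda/(2^k\varepsilon)^2$. Keep $\Sigma$ only modulo the integer

$$2\Lambda/(2^k\varepsilon). \tag{14}$$

This determines $\Sigma/Q+\omega$ modulo $2^{k+1}\varepsilon$, and hence its digit of level $k$. By (13) and Chebyshev's inequality, that digit is the requested one except with probability at most $q^2/\Lambda$.

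There are $O(L)$ digits in all. Let $D$ bound the degrees of $\Psi_\lambda(v)$ and $g_v'(0)$ as polynomials in $v$. Let $\Pi=L^{O(1)}$ be the number of products of at most $D$ distinct digits. Step 3 makes at most $R=2D\Pi$ requests. Choose $\Lambda$ of order $Lq^2R$, and let $k_0$ be the least integer with $4^{k_0}\ge L\Lambda R$. Then $\Lambda$ and $2^{k_0}$ are $L^{O(1)}$.

Requests will be made only at levels $k\ge k_0$. With probability $1-o(1)$ they are all answered correctly. Together they use at most
$$\frac{R\Lambda}{4^{k_0}\varepsilon^2\cdot4h}=o(n(d))$$
observations.

The digits below level $k_0$ are measured once and stored. For each coordinate in turn take $Q=\varepsilon^{-2}$, put $\hat v_i=\Sigma/Q$, and keep $\Sigma$ modulo $2^{k_0}/\varepsilon$. This determines the digits of $\hat v_i+\omega$ at levels $0,\dots,k_0-1$. Store them and clear the counter. These measurements use at most $Cn(d)$ observations, and the stored digits have $L^{O(1)}$ joint values.

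By Chebyshev's inequality, $\|\hat v-v^*\|_\infty\le C\varepsilon$ with probability at least $1-\alpha/4$. Since $2^{k_0}/q\to\infty$, (13) then shows that $\hat v_i+\omega$ and $v_i^*+\omega$ have the same digits at all levels $k\ge k_0$. Thus the stored and the requested digits together are those of $\hat v_i+\omega$.

Let $v^{(k)}$ be the vector whose coordinates are formed from these digits at levels $k,\dots,K$, with $\omega$ subtracted. On the events described,

$$\|v^{(k)}-v^*\|_\infty\le C2^k\varepsilon. \tag{15}$$

*Step 3: evaluating the polynomial.* Given $\xi$, a polynomial of degree at most $D$ in $v^{(k)}$ is a linear combination, with known coefficients, of the $\Pi$ products of digits. To evaluate one product, look up or request its digits one after another, and record in a single bit whether all have been 1. If so, add the coefficient to an accumulator. We run through a fixed list of products, whatever their coefficients, so the time index supplies the whole schedule.

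Intermediate sums may be large. We therefore round the coefficients to multiples of a common unit, and add them modulo a multiple of that unit which exceeds twice a known bound on the final sum. The final sum is then the representative closest to zero.

Let $k_1$ be the largest integer with $2^{k_1}\varepsilon\le h^{\nu+1+\tau}$. For small $h$ we have $k_0<k_1<K$.

We first compute $g'_{v^{(k_1)}}(0)$ with the unit $h^\tau/\Pi$, and call the result $\lambda$. By (11) and (15), $\lambda=\lambda^*+O(h^\tau)$. In particular $\lambda$ is bounded, so the accumulator needs $h^{-\tau}L^{O(1)}$ values. By (14), the counter needs at most $h^{-\nu-1-\tau}L^{O(1)}\le\varepsilon^{-1}L^{O(1)}$ values. We store $\lambda$, replacing it by 1 if it is not positive.

Next expand $\Psi_\lambda(v^{(0)})$ and round its coefficients to multiples of $d/\Pi$. This changes any partial sum by at most $d$. Let $V$ be the sum of all rounded terms. Let $V_k$ be the sum of those that contain a digit of level below $k$, so that $V_0=0$. Before rounding, the latter terms add up to $\Psi_\lambda(v^{(0)})-\Psi_\lambda(v^{(k)})$. Hence (12) and (15) give

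$$|V_k|\le C2^kd\quad(k\le k_1),\qquad |z+V-\Theta|\le Cd,\qquad |V|\le h. \tag{16}$$

The last inequality uses $d=o(h)$.

For $k=0,\dots,k_1-1$, pass from $V_k$ to $V_{k+1}$ by adding the terms whose lowest digit has level $k$. By (16), the accumulator needs $2^kL^{O(1)}$ values during this stage. Only digits of level at least $k$ occur. So by (14) the counter needs at most $L^{O(1)}/(2^k\varepsilon)$ values. The product of the two numbers is $\varepsilon^{-1}L^{O(1)}$ at every stage.

Finally, add the remaining terms to $V_{k_1}$ to obtain $V$. The accumulator now needs $(h/d)L^{O(1)}$ values, and the counter $h^{-\nu-1-\tau}L^{O(1)}$. Their product is $h^{-\tau}\varepsilon^{-1}L^{O(1)}$. Report $Z=z+V$.

*Step 4: the totals.* The exceptional events have total probability at most $\alpha/2+o(1)$. Outside them, $|Z-\Theta|\le Cd$ by (16). All moduli and durations are fixed in advance, so the bounds on memory and sample size hold on the exceptional events as well. The sample size is at most $Cn(d)$.

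The memory holds $z$, $\lambda$, $\xi$, the stored digits, one further bit, the accumulator and the counter. It therefore has at most
$$h^{-1}\cdot h^{-\tau}\cdot h^{-\tau}\varepsilon^{-1}\cdot L^{O(1)}$$
values. Each content has a bounded number of successors, except when $\xi$ is drawn, where it has $O(q)$. Hence $W\le h^{-\beta-1-2\tau}L^{O(1)}\le d^{-\kappa-3\tau}$ for small $d$. □
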